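# A Short Proof of the Walkup–Wets Regularity Conditions for Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

A short, self-contained proof is given of a theorem of Walkup and Wets on convex programs with linear constraints. If the objective is lower semicontinuous and the feasible set is bounded and contains a point of finite value, then the minimum is attained and there is no duality gap. If the objective is finite and Lipschitz on a closed convex polyhedron and $+\infty$ elsewhere, and the program has finite value, then optimal Lagrange multipliers exist. Both statements come from one induction that constructs the multipliers one at a time. Their proof uses no separation theorem, no error bound and no structure theory of polyhedra.

## 1. INTRODUCTION

Theorem 1 below is the main result of Walkup and Wets [8]. We derive both of its parts from Theorem 2, which converts a penalty on the distance to a polyhedron into Lagrange multipliers. The terminology is that of [8]. Let $v$ be the value of the program

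$$\inf\{f(x) \mid x\in K\},\qquad K=\{x\in R^n \mid Ax=b,\ x\ge 0\}. \tag{1}$$

The dual problem asks for the supremum of the real numbers $\mu$ for which some row vector $u$ satisfies

$$\mu\le f(x)+u(b-Ax)\quad\text{for all } x\ge 0. \tag{2}$$

Taking $x\in K$ shows that (2) forces $\mu\le v$. The program is *solvable* if $v$ is finite and attained, and *dualizable* if the supremum equals $v$. It is *stable* if the supremum is finite and attained. In particular it is both dualizable and stable when $v$ is finite and (2) holds with $\mu=v$.

The proof in [8] studies the optimal value as a function of $b$. It uses the decomposition of a polyhedron into a polytope and a cone, the Lipschitz behavior of its sections [9], and supporting hyperplanes. Two shorter routes to part (ii) are available from standard results. One combines Hoffman's error bound [4] with a separation theorem. The other extends $f$ to a finite convex function and quotes Rockafellar's multiplier theorem [6, Theorem 28.2], which rests on a separation theorem for polyhedra. Each route leaves the real work to the results quoted; indeed, for linear $f$, part (ii) is the duality theorem of linear programming. Here that work is done by the induction in Lemma 1. Apart from it we need only the triangle inequality, the definition of convexity and, in part (i), the compactness of $K$.

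The statement of Lemma 1 is a special case of Rockafellar's theorem, and the ingredients of our argument have known sources. The closest is Bartl's proof [1] of Farkas' lemma, which either discards a constraint or restricts to its hyperplane. A related passage from inequalities to equations is due to Conforti, Di Summa and Zambelli [3]; see [7, §10]. Those arguments concern linear functions. We replace their linear algebra by the one-dimensional step in the usual proof of the Hahn–Banach theorem, which lets the induction run for a convex objective. The function (5) is the Pasch–Hausdorff envelope, familiar from McShane's extension theorem [5], and (3) is the exact penalty inequality of [2, Proposition 2.4.3]. What is offered as new is only the proof assembled from these ideas.

Theorem 2 is proved in §2 and Theorem 1 in §3. In §4, which is not needed for either, the same induction is applied to recover the auxiliary perturbation theorem of [8].

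THEOREM 1. *Let the objective $f$ of (1) be a convex function from $R^n$ into the extended reals.*

*(i) If $f$ is lower semicontinuous, $K$ is bounded, and $f$ is finite at some point of $K$, then (1) is solvable and dualizable.*

*(ii) If $f$ is finite and Lipschitz on a closed convex polyhedron $D$ and $+\infty$ outside $D$, and $v$ is finite, then (2) holds with $\mu=v$ for some $u$. Thus (1) is stable.*

The condition that $f=+\infty$ outside $D$ is part of the hypothesis of [8], where it is spelled out in the abstract and in Theorem 2(iii).

THEOREM 2. *Let $f$ be a convex function from $R^n$ into the extended reals, not identically $+\infty$. Let $g_1,\dots,g_r$ be affine functions such that $S=\{x \mid g_i(x)\le 0 \text{ for all } i\}$ is nonempty. Suppose that real numbers $\mu$ and $B\ge 0$ satisfy*

$$f(y)+B\|y-x\|\ge\mu\quad\text{for all } x\in S,\ y\in R^n. \tag{3}$$

*Then there are $\lambda_1,\dots,\lambda_r\ge 0$ such that $f+\sum_i\lambda_i g_i\ge\mu$ on $R^n$.*

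## 2. PROOF OF THEOREM 2

DEFINITIONS. A function $f$ into the extended reals is *convex* if

$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)\quad\text{for } 0<t<1,$$

with the convention $(+\infty)+(-\infty)=+\infty$. It is *lower semicontinuous* if every set $\{x \mid f(x)\le\mu\}$ is closed. It is *Lipschitz on $D$ with constant $B$* if $|f(x)-f(y)|\le B\|x-y\|$ for $x,y\in D$. The norm is Euclidean.

We first treat functions that are finite everywhere.

LEMMA 1. *Let $X$ be an affine subspace of $R^n$, let $F:X\to R$ be convex, and let $g_1,\dots,g_r$ be affine. Suppose that $S=\{x\in X \mid g_i(x)\le 0\text{ for all } i\}$ is nonempty and that $F\ge 0$ on $S$. Then there are $\lambda_1,\dots,\lambda_r\ge0$ such that $F+\sum_i\lambda_ig_i\ge 0$ on $X$.*

*Proof.* We use induction on $r$, for all $X$ at once. The case $r=0$ is trivial. For $r\ge1$ write $g=g_r$ and

$$T=\{x\in X \mid g_i(x)\le 0\text{ for } i<r\},\qquad H=\{x\in X \mid g(x)=0\}.$$

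If $F\ge0$ on $T$, take $\lambda_r=0$ and apply the induction hypothesis.

Otherwise choose $y\in T$ with $F(y)<0$. Since $y\notin S$, we have $g(y)>0$. A segment from $y$ to a point of $S$ lies in $T$ and meets $H$, so $T\cap H$ is a nonempty subset of $S$. The induction hypothesis, applied in $H$, gives $\lambda_1,\dots,\lambda_{r-1}\ge0$ such that the convex function

$$G=F+\sum_{i<r}\lambda_ig_i$$

is nonnegative on $H$. Note that $G(y)\le F(y)<0$.

If $p,q\in X$ and $g(p)>0>g(q)$, then the convex combination $\bigl(g(p)q-g(q)p\bigr)/\bigl(g(p)-g(q)\bigr)$ lies in $H$. Hence $g(p)G(q)-g(q)G(p)\ge0$, that is,

$$-\frac{G(p)}{g(p)}\le-\frac{G(q)}{g(q)}. \tag{4}$$

Let $\lambda_r$ be the supremum of the left side over all $p\in X$ with $g(p)>0$. It is positive, as $p=y$ shows. It is finite by (4), since the reflection of $y$ in a point of $H$ can serve as $q$. Now $G+\lambda_rg\ge0$ holds where $g>0$ by the definition of $\lambda_r$, where $g<0$ by (4), and where $g=0$ by the choice of $G$. ∎

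To prove Theorem 2, put

$$F(x)=\inf_y\,\{f(y)+B\|y-x\|\}. \tag{5}$$

Then $F\le f$, and $F\ge\mu$ on $S$ by (3). The function $F$ is finite everywhere. Indeed, $F<+\infty$ because $f$ is not identically $+\infty$, and for any fixed $s\in S$ the triangle inequality gives $F(x)\ge\mu-B\|x-s\|$. It is also convex, being the infimum over $y$ of a function jointly convex in $(x,y)$. Lemma 1, applied to $F-\mu$ on $R^n$, gives $\lambda_i\ge0$ with

$$f+\sum_i\lambda_ig_i\ \ge\ F+\sum_i\lambda_ig_i\ \ge\ \mu .$$

This proves Theorem 2. ∎

## 3. DERIVATION OF THEOREM 1

In part (i) put $D=R^n$, so that in both parts $f=+\infty$ outside $D$. In both parts $f$ is finite at some point of $S=K\cap D$. Describe $S$ by inequalities $g_i\le0$, where the $g_i$ are the components of $b-Ax$, of $Ax-b$ and of $-x$, together with affine functions defining $D$.

It suffices to verify (3), because *(3) implies (2) for some $u$*. To see this, take the multipliers of Theorem 2. The first two groups of terms in $\sum_i\lambda_ig_i(x)$ combine into $u(b-Ax)$. The other terms are nonpositive when $x\ge0$ and $x\in D$, so (2) holds at such points. Outside $D$ it holds trivially.

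*Part (ii).* Let $B$ be a Lipschitz constant for $f$ on $D$. For $x\in S$ and $y\in D$,

$$f(y)+B\|y-x\|\ge f(x)\ge v,$$

and for $y\notin D$ the left side is $+\infty$. Thus (3) holds with $\mu=v$, which proves part (ii).

*Part (i).* Let $f$ be finite at $x_1\in K$. If $f(y)=-\infty$ for some $y$, convexity would give $f=-\infty$ on the segment $[y,x_1)$, and lower semicontinuity would give $f(x_1)=-\infty$. So $f$ never takes the value $-\infty$. Being lower semicontinuous, it attains its infimum on the compact set $K$ at some point $x_0$. Hence $v=f(x_0)$ is finite and (1) is solvable.

Fix a real $\mu<v$. The closed set $\{f\le\mu\}$ misses the compact set $K$, so for some $\varepsilon>0$ we have $f>\mu$ at all points within distance $\varepsilon$ of $K$. We verify (3) with $B=(v-\mu)/\varepsilon$. Let $x\in K$ and $y\in R^n$. If $\|y-x\|\le\varepsilon$, then already $f(y)>\mu$. Otherwise put $t=\varepsilon/\|y-x\|<1$. The point $(1-t)x_0+ty$ is at distance $\varepsilon$ from $(1-t)x_0+tx\in K$, so

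$$\mu<f((1-t)x_0+ty)\le(1-t)v+tf(y).$$

Therefore $f(y)>v-(v-\mu)/t=v-B\|y-x\|$, and (3) follows. Thus every $\mu<v$ satisfies (2) for some $u$, and (1) is dualizable. This completes the proof of Theorem 1. ∎

REMARK. Walkup and Wets [8, §3] ask for a condition for stability that covers both Lipschitz and convex quadratic objectives. When $v$ is finite, it is enough that $f$ be $+\infty$ outside a closed convex polyhedron $D$ and agree on $D$ with a finite convex function $F$ on $R^n$. One applies Lemma 1 to $F-v$ and collects terms as above. In the Lipschitz case (5) supplies such an $F$. This answer is also contained in [6, Theorem 28.2].

## 4. APPLICATION TO PERTURBED CONSTRAINTS

Theorem 2 of [8], which we have bypassed, describes the perturbed value of a program whose objective need not be convex. We recover it from Hoffman's bound [4], which can be proved by the same two cases as Lemma 1.

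LEMMA 2. *Given a linear subspace $V$ of $R^n$ and row vectors $a_1,\dots,a_r$, there is a constant $c$ with the following property. Let $X$ be a translate of $V$ and let $S=\{x\in X \mid a_ix\le d_i\text{ for all } i\}$ be nonempty. If $\delta\ge0$ and $x\in X$ satisfy $a_ix\le d_i+\delta$ for all $i$, then some point of $S$ is within $c\delta$ of $x$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. The constants in $O(\delta)$ depend only on $V$ and the $a_i$. By induction, move $x$ a distance $O(\delta)$ to a point $y\in X$ satisfying the first $r-1$ constraints. If $y\in S$ we are done.

Otherwise $0<a_ry-d_r=O(\delta)$, and a segment from $y$ to a point of $S$ shows that $S$ meets $H=\{z\in X \mid a_rz=d_r\}$. In particular $a_r$ does not vanish on $V$, so we can fix $e\in V$, depending only on $V$ and $a_r$, with $a_re=1$. The point $y-(a_ry-d_r)e$ lies in $H$, is within $O(\delta)$ of $y$, and violates the first $r-1$ constraints by $O(\delta)$. Apply the induction hypothesis in $H$, which is a translate of $V\cap\ker a_r$. ∎

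THEOREM 3. *Let $f$ map $R^n$ into the extended reals. Put $\kappa(w)=\{x \mid Ax=b-w,\ x\ge0\}$ and $\phi(w)=\inf\{f(x) \mid x\in\kappa(w)\}$.*

*(i) Convexity of $f$ implies convexity of $\phi$.*

*(ii) If some $\kappa(w_0)$ is nonempty and compact, then lower semicontinuity of $f$ implies that of $\phi$.*

*(iii) Let $f$ be $+\infty$ outside a closed convex polyhedron $D$, and either finite and Lipschitz on $D$ or identically $-\infty$ on $D$. Then $\phi$ is $+\infty$ outside a closed convex polyhedron $Q$, and either finite and Lipschitz on $Q$ or identically $-\infty$ on $Q$.*

*Proof.* For (i), note that $\phi$ is the infimum over $x$ of the jointly convex function equal to $f(x)$ when $x\in\kappa(w)$ and to $+\infty$ otherwise.

For (ii), let $w_j\to w$ with $\phi(w_j)\le\mu$, and choose $x_j\in\kappa(w_j)$ with $f(x_j)<\mu+1/j$. By Lemma 2, $x_j$ is within $c\|w_j-w_0\|$ of $\kappa(w_0)$, so the sequence is bounded. Any limit point $x$ lies in $\kappa(w)$ and has $f(x)\le\mu$. Hence $\phi(w)\le\mu$.

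For (iii), let $Q=\{b-Ax \mid x\in D,\ x\ge0\}$. An affine image of a closed convex polyhedron is again one [6, Theorem 19.3], so $Q$ is a closed convex polyhedron. Moreover $\phi(w)<+\infty$ exactly when $w\in Q$. If $f=-\infty$ on $D$, then $\phi=-\infty$ on $Q$. Otherwise let $B$ be a Lipschitz constant for $f$ on $D$, and let $w,w'\in Q$. By Lemma 2, each point of $\kappa(w)\cap D$ is within $c\|w-w'\|$ of a point of $\kappa(w')\cap D$, with $c$ independent of $w$ and $w'$. Thus

$$\phi(w')\le\phi(w)+Bc\|w-w'\|\quad\text{for all } w,w'\in Q,$$

which gives the stated alternative. ∎

## REFERENCES

1. D. Bartl, A very short algebraic proof of the Farkas Lemma, *Math. Methods Oper. Res.* 75 (2012), 101–104.
2. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
3. M. Conforti, M. Di Summa and G. Zambelli, Minimally infeasible set-partitioning problems with balanced constraints, *Math. Oper. Res.* 32 (2007), 497–507.
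4. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
5. E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* 40 (1934), 837–842.
6. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
7. B. von Stengel, Zero-sum games and linear programming duality, arXiv:2205.11196.
8. D. W. Walkup and R. J.-B. Wets, Some practical regularity conditions for nonlinear programs, Mathematical Note No. 583, Boeing document D1-82-0792, Boeing Scientific Research Laboratories, 1968.
9. D. W. Walkup and R. J.-B. Wets, A Lipschitzian characterization of convex polyhedra, *Proc. Amer. Math. Soc.* 23 (1969), 167–173.
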